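# A Sharp Worst-Case Bound for Recovering the Likelihood of Noisy Geostatistical Data From Subsamples

Claude

*Autonomous unpublished manuscript*

The resampling method of Liang, Cheng, Song, Park, and Yang replaces the log-likelihood of $n$ spatial observations by its average over subsamples of size $m$. They asked how $m$ should grow with $n$ in a fixed domain. This article determines how accurately such averages can reproduce the full log-likelihood, for Gaussian models with a positive nugget and a Hölder continuous covariance on a bounded region. Suppose that $m=o(n)$ exceeds $\sqrt n$ by a sufficient power of $\log n$. Then a signed combination of the mean log-likelihoods of sizes $1,\dots,m$ has error at most $\exp\{-(1+o(1))m^2/(2n)\}$, for all sites and all data of polynomial magnitude. The weights depend only on $n$ and $m$. Unless the field is perfectly correlated, no sum of arbitrary functions of subsamples of size at most $m$ has a better exponent in the worst case over sites. For such a field, recovering likelihood ratios at all site configurations requires $m$ of order at least $\sqrt n$, and of order $n$ if the weights are nonnegative. The signs have a cost: the logarithm of the smallest adequate total weight is $n/m$, up to logarithmic factors. The main step is a bound on the mean log-likelihood at complex sampling probabilities.

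KEY WORDS: Analytic continuation; Composite likelihood; Infill asymptotics; Lower bounds; $U$-statistics.

## 1. INTRODUCTION

Suppose that observations at sites $s_1,\dots,s_n\in[0,1]^d$ are modeled as

$$Y(s_i)=\mu(s_i)+X(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,\tau^2),\quad \tau^2>0, \tag{1}$$

where $X$ is a centered Gaussian field independent of the errors. Write $\ell(S)$ for the log-likelihood of the observations indexed by $S\subset\{1,\dots,n\}$. The mean log-likelihood of size $j$ is

$$M_j=\binom nj^{-1}\sum_{|S|=j}\ell(S). \tag{2}$$

Thus $M_0=0$, and $M_n$ is the full log-likelihood. To avoid large matrices, Liang et al. (2013) proposed to maximize $M_m$, for some $m\ll n$, by resampling-based stochastic approximation (RSA). In their Section 7 they asked how large $m$ must be, in a fixed domain, for the result to be close to maximum likelihood.

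Their own limit theorems keep $m$ fixed. These rest on a law of large numbers, their Lemma 1, that fails in a fixed domain: at uniformly scattered sites, the sample mean of $X$ converges to the random spatial average of $X$ (see Lahiri 1996). We do not use those theorems.

Later work follows three lines. The first studies small likelihoods as they stand. Bachoc, Bevilacqua, and Velandia (2019) showed that pairwise likelihood can be inconsistent in a fixed domain. Chen et al. (2021) bounded the error of minibatch gradient descent, with a statistical term governed by $m$ instead of $n$.

The second line combines or extrapolates small likelihoods. Signed combinations of univariate and bivariate log-likelihoods appear in Cox and Reid (2004). Ameli et al. (2025) extrapolated log-determinants from small submatrices under an assumed scaling law.

The third line computes something other than a likelihood from each subsample. Shoham and Avron (2025) removed the minibatch bias for covariances of finite rank by carrying a matrix between iterations. Chebyshev expansions, as in Han, Malioutov, and Shin (2015), replace the logarithm and inverse of the covariance matrix by polynomials. A polynomial of degree $m-1$ produces terms involving at most $m$ observations each. Since the condition number is $O(n)$, the standard error bound is $e^{-cm/\sqrt n}$ times a power of $n$. This is the best general bound that we know for sums over subsamples of size at most $m$.

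This article treats the question of Liang et al. in a strong form, in which the entire log-likelihood is to be reproduced at every configuration of sites. For Hölder covariances and $\sqrt n(\log n)^C\le m=o(n)$, we improve the exponent from $cm/\sqrt n$ to $(1+o(1))m^2/(2n)$. Only the $m$ numbers $M_1,\dots,M_m$ are needed, and they are combined with weights that do not depend on the model, the sites, or the data. We then show that, in the worst case over sites, the constant $1/2$ cannot be improved even with arbitrary functions of the subsamples.

The closest mathematical precedent is approximate inclusion–exclusion (Linial and Nisan 1990; Kahn, Linial, and Samorodnitsky 1996). There the probability of a union of $n$ events is recovered from subfamilies of size slightly above $\sqrt n$. That argument rests on the nonnegative masses of the atoms generated by the events. The corresponding inclusion–exclusion coefficients of a Gaussian log-likelihood can have either sign, and Theorem 1 supplies the estimate that replaces positivity.

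Section 2 sets up the signed combination. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. A SIGNED COMBINATION OF MEAN LOG-LIKELIHOODS

Let $K(s,t)=\operatorname{cov}\{X(s),X(t)\}/\tau^2$. For the upper bounds we assume that, for some $L>0$ and $\alpha\in(0,1]$,

$$K(s,s)\le L,\qquad K(s,s)+K(t,t)-2K(s,t)\le L\|s-t\|^{2\alpha} \tag{3}$$

for all $s,t\in[0,1]^d$. The exponential, spherical, Matérn, and Gaussian covariances all satisfy (3). Stationarity is not needed. Put

$$r=\lfloor d/(2\alpha)\rfloor+1 .$$

For the exponential model in the plane used by Liang et al., $r=3$.

The observed values $y_i$ may be any real numbers, so the model need not be correct. Let

$$z_i=\{y_i-\mu(s_i)\}/\tau,\qquad R=1+|\log\tau^2|+\|z\|^2 .$$

With $K_S=(K(s_i,s_j))_{i,j\in S}$,

$$-2\ell(S)=|S|\log(2\pi\tau^2)+\log\det(I+K_S)+z_S^T(I+K_S)^{-1}z_S. \tag{4}$$

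For real weights $w=(w_1,\dots,w_m)$, define

$$M^w=\sum_{j=1}^m w_jM_j. \tag{5}$$

This criterion fits the RSA scheme. Draw a size $j$ with probability $|w_j|/\|w\|_1$, draw a simple random subsample of that size, and multiply its score by $\operatorname{sign}(w_j)\|w\|_1$. The result is unbiased for the gradient of $M^w$. The original method has a single nonzero weight.

The numbers $M_j$ are the Bernstein coefficients of the polynomial

$$F(p)=\sum_S p^{|S|}(1-p)^{n-|S|}\ell(S)=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}M_j. \tag{6}$$

For $p\in[0,1]$, this is the expected log-likelihood when each observation is kept independently with probability $p$. Knowing $M_1,\dots,M_m$ amounts to knowing the first $m$ derivatives of $F$ at $0$, and the target is $F(1)=M_n$. We therefore study $F$ at complex $p$.

## 3. INFILL ASYMPTOTICS OF $M^w$

### 3.1 Complex Sampling Probabilities

For $\Lambda\ge2$ and $p\in\mathbb C$, let

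$$\omega(p)=\max\{1,\ |1-p|+|p|/\Lambda\}. \tag{7}$$

The set $\{\omega=1\}$ contains $[0,1]$. It has a corner at $0$, whose opening tends to $\pi$ as $\Lambda\to\infty$. Note that $|p|\le2\omega(p)$.

Lemma 1, a standard chaining estimate, is the only place where the bounded domain is used.

**Lemma 1.** Assume (3), and choose $v_1,\dots,v_n\in\mathbb R^n$ with $v_i^Tv_j=K(s_i,s_j)$. There is a positive definite matrix $Q$ such that $v_iv_i^T\preceq Q$ for every $i$ and $\operatorname{tr}Q^r\le C(d,\alpha,L)$.

Lemma 2 controls the effect of including one observation with a complex probability. Let $\mathcal B$ be the set of complex symmetric $n\times n$ matrices with positive definite real part. For real $W\succ0$, put

$$\Phi(W)=\exp(\lambda\operatorname{tr}W^{-r}),\qquad\lambda=\{16(r+1)\Lambda\}^{r+2}.$$

**Lemma 2.** Let $V$ be holomorphic on $\mathcal B$, with $|V(B)|\le\Phi(\operatorname{Re}B)$ throughout. Then for all $B\in\mathcal B$, $p\in\mathbb C$, and $u\in\mathbb R^n$ with $\|u\|\le1$,

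$$|(1-p)V(B)+pV(B+uu^T)|\le\omega(p)\,\Phi(\operatorname{Re}B).$$

*Remark 1.* Traces of inverse powers serve as potentials for real rank-one updates in spectral sparsification (Batson, Spielman, and Srivastava 2012; Allen-Zhu, Liao, and Orecchia 2015). Here the potential must also absorb the excess of $|1-p|+|p|$ over one. An observation of high leverage lowers the potential enough to do so. For an observation of low leverage, the Schwarz–Pick lemma supplies the required cancellation.

**Theorem 1.** Assume (3). There is a constant $C=C(d,\alpha,L)$ such that, for all $n$, all sites and data, all $\Lambda\ge2$, and all $p\in\mathbb C$,

$$|F(p)|\le nR\exp(C\Lambda^{r+2})\,\omega(p)^n .$$

*Remark 2.* The triangle inequality in (6) gives the factor $(|p|+|1-p|)^n$, which is exponentially large at every fixed nonreal $p$. Theorem 1 removes this factor on all of $\{\omega=1\}$.

### 3.2 Recovery of the Full Log-Likelihood

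From now on let $n\ge5$ and $1\le m\le n$, and set

$$\Lambda=(\log n)^2,\qquad A=\min\{(n/m)^{1/6},(\log n)^{1/2}\}.$$

For a real polynomial $f(p)=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}f_j$, define the norm

$$\|f\|_*=\max\Big\{\sup_{p\in\mathbb C}\frac{|f(p)|}{\omega(p)^n},\ \max_j|f_j|\Big\}.$$

**Lemma 3.** There are absolute constants $c_0,C_0>0$ such that the following hold whenever $\|f\|_*\le1$.

(i) If $f_0=\dots=f_m=0$, then $|f(1)|\le\exp\{-(1-C_0/A)m^2/(2n)\}$.

(ii) If $0<\kappa\le m$ and $\max_{j\le m}|f_j|\le e^{-\kappa}$, then $|f(1)|\le2\exp(-c_0\kappa m/n)$.

Duality turns these estimates into weights. The same use of duality and complex analysis occurs in population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017).

**Theorem 2.** The following bounds hold for every model satisfying (3), all sites, and all data, with $C=C(d,\alpha,L)$.

(i) There are weights depending only on $(n,m)$ such that

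$$|M^w-M_n|\le R\exp\Big\{C(\log n)^{2r+4}-\Big(1-\frac{C_0}{A}\Big)\frac{m^2}{2n}\Big\}.$$

(ii) For $0<\kappa\le m$, there are weights depending only on $(n,m,\kappa)$, with $\|w\|_1\le e^\kappa$, such that

$$|M^w-M_n|\le R\exp\{C(\log n)^{2r+4}-c_0\kappa m/n\}.$$

The exponent in (i) is $-(1+o(1))m^2/(2n)$ in the range

$$\sqrt n\,(\log n)^{r+3}\le m=o(n). \tag{8}$$

*Remark 3.* Let a family of models indexed by $\theta\in\Theta$ satisfy (3) with common constants. Assume (8), and suppose that $\sup_\Theta R$ is bounded by a fixed power of $n$. For large $n$, the weights in (i) give

$$\sup_{\theta\in\Theta}|M^w(\theta)-M_n(\theta)|\le\epsilon_n:=e^{-m^2/(3n)},$$

which is smaller than every power of $1/n$. Any maximizer of $M^w$ therefore maximizes the full log-likelihood to within $2\epsilon_n$. Log-likelihood ratios change by at most $2\epsilon_n$, and posterior densities change by a factor between $e^{-2\epsilon_n}$ and $e^{2\epsilon_n}$. No parameter has to be consistently estimable.

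The condition on $R$ holds with probability tending to one if $\log\tau^2$ and the mean functions are uniformly bounded and the observations have bounded second moments.

## 4. LOWER BOUNDS FOR SUBSAMPLE STATISTICS

A statistic has *order* $m$ if it can be written as

$$T=\sum_{|S|\le m}\psi_S\big((s_i,y_i)_{i\in S}\big). \tag{9}$$

The real functions $\psi_S$ are arbitrary and may depend on $n$ and on the model. The class includes (5) and every $U$-statistic of order $m$.

Let $X$ have covariance $\sigma^2\rho$, where $\rho$ is a continuous correlation function on $[0,1]^d$ such that

$$|\rho(s,s')|<1\quad\text{for some }s,s'. \tag{10}$$

Fix $\mu$, $\tau^2$, and two variances $\sigma_1^2>\sigma_2^2>0$. Let $\Gamma_j=M_j(\sigma_1^2)-M_j(\sigma_2^2)$, so that $\Gamma_n$ is the full log-likelihood ratio. Define $e(T)$ as the supremum of $|T-\Gamma_n|$ over all configurations of $n$ distinct sites, with data $y_i=\mu(s_i)$.

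**Theorem 3.** Assume (10). There are constants $c,C>0$, depending only on the two models, such that the following hold for all large $n$.

(i) If $T$ has order $m\le n/2$, then

$$e(T)\ge n^{-C}\exp\Big\{-\Big(1+\frac{Cm}{n}\Big)\frac{m^2}{2n}\Big\}.$$

The same bound holds with $M_n(\sigma_1^2)$ in place of $\Gamma_n$. It also holds for the supremum over sites of the bias $|ET-EM_n(\sigma_1^2)|$, when the data follow the first model and the terms of (9) are integrable.

(ii) If $T$ has order $m\le c\sqrt n$, then $e(T)\ge c$.

(iii) If $T=\sum_{j\le m}w_j\Gamma_j$ and $e(T)<c$, then

$$m\log(3+\|w\|_1)\ge cn.$$

If the weights are also nonnegative, then $m\ge cn$.

*Remark 4.* The proof uses the symmetrization of Minsky and Papert (1969). Part (ii) adapts the argument by Markov's inequality of Nisan and Szegedy (1994). The scale $m^2/n$ in part (i) is familiar from polynomial approximation of the OR function (Buhrman et al. 1999).

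Theorems 2 and 3 together identify the optimal exponent. Fix a model satisfying (3) and (10), and let $m$ satisfy (8). Then

$$\inf_{T\text{ of order }m}\ \sup_{\text{sites},\ \|z\|\le n}|T-M_n|=\exp\Big\{-(1+o(1))\frac{m^2}{2n}\Big\}, \tag{11}$$

and the rate is attained by a combination of mean log-likelihoods.

They also determine the necessary size of the weights in this range. A vanishing worst-case error in the likelihood ratio requires $\log(3+\|w\|_1)\ge cn/m$. By Theorem 2(ii), it is achieved with $\log\|w\|_1\le(n/m)(\log n)^{2r+5}$.

## 5. DISCUSSION

For models satisfying (3) and (10), the subsample size needed to reproduce likelihood ratios at all site configurations is $\sqrt n$, up to a power of $\log n$. With nonnegative weights, and in particular with the original RSA criterion, it is of order $n$. By (11), replacing the subsample likelihood with a specially designed kernel gains nothing to first order in the exponent.

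These results concern the criterion that a resampling algorithm targets, and they do not give a fast algorithm. In the scheme of Section 2, each score is multiplied by $\|w\|_1$. Theorem 3(iii) shows that weights of polynomial size can recover the likelihood only if $m$ is at least of order $n/\log n$. Our weights are obtained by finite-dimensional duality and have no closed form here. The constants and logarithmic powers have not been optimized.

The lower bounds use sites concentrated in two clusters, and they concern likelihood values and ratios. Smaller subsamples may suffice for uniformly scattered sites, or when only the maximizer is wanted. Methods that select subsamples using the whole configuration, such as nearest-neighbor methods, are outside the class (9). It also remains open whether an analog of Theorem 1 holds under the first inequality of (3) alone, which would cover expanding domains.

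## APPENDIX

The constants $c$ and $C$ may change from line to line. Auxiliary symbols are local to each proof.

### Proof of Lemma 1

Partition $[0,1]^d$ into nested dyadic cubes of side $2^{-k}$, $k\ge0$. Choose a representative site in each cube that contains a site. Let $\pi_k(i)$ index the representative of the level-$k$ cube containing $s_i$. Put

$$\delta_{0,i}=v_{\pi_0(i)},\qquad\delta_{k,i}=v_{\pi_k(i)}-v_{\pi_{k-1}(i)}\quad(k\ge1).$$

Then $v_i=\sum_k\delta_{k,i}$, with finitely many nonzero terms. By (3), $\|\delta_{k,i}\|^2\le4dL\,4^{-\alpha k}$.

The vector $\delta_{k,i}$ depends on $i$ only through its level-$k$ cube. Hence the orthogonal projection $\Pi_k$ onto the span of $\delta_{k,1},\dots,\delta_{k,n}$ has rank at most $2^{dk}$. Since $\sum_k(k+1)^{-2}<2$, the Cauchy–Schwarz inequality gives $(x^Tv_i)^2\le x^TQx$ for all $x$, where

$$Q=n^{-1}I+8dL\sum_{k\ge0}(k+1)^24^{-\alpha k}\Pi_k .$$

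By the triangle inequality for the Schatten norm,

$$(\operatorname{tr}Q^r)^{1/r}\le1+8dL\sum_{k\ge0}(k+1)^22^{-(2\alpha-d/r)k}.$$

The series converges because $r>d/(2\alpha)$. ∎

### Proof of Lemma 2

We may assume $u\ne0$. Put $W=\operatorname{Re}B$ and

$$h=u^TW^{-1}u,\qquad a=\lambda r\,u^TW^{-r-1}u.$$

Jensen's inequality and $\|u\|\le1$ give $a\ge\lambda h^{r+1}$. The function

$$g(\zeta)=V(B+\zeta uu^T)/\Phi(W)$$

is holomorphic on $\operatorname{Re}\zeta>-1/h$, and $|g(0)|\le1$. We must show that $|(1-p)g(0)+pg(1)|\le\omega(p)$.

*A bound for $g$.* For real $x>-1/h$, let $h_k(x)=u^T(W+xuu^T)^{-k}u$. Then $h_1(x)=h/(1+xh)$, and the derivative of $\operatorname{tr}(W+xuu^T)^{-r}$ is $-rh_{r+1}(x)$. The sequence $h_k(x)$ is log-convex in $k$, so

$$h_{r+1}'=-\sum_{k=1}^{r+1}h_kh_{r+2-k}\ge-(r+1)h_1h_{r+1}.$$

Thus $(1+xh)^{r+1}h_{r+1}(x)$ is nondecreasing. Integrating from $0$ to $x$, for either sign of $x$, gives

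$$\log|g(\zeta)|\le\phi(\operatorname{Re}\zeta),\qquad\phi(x)=-a\int_0^x(1+th)^{-r-1}\,dt. \tag{A.1}$$

*Case 1: $h>\{15(r+1)\Lambda\}^{-1}$.* Here $h/(1+h)\ge\{16(r+1)\Lambda\}^{-1}$, and therefore

$$-\phi(1)\ge\lambda\Big(\frac h{1+h}\Big)^{r+1}\ge16(r+1)\Lambda\ge\log\Lambda .$$

So $|g(1)|\le1/\Lambda$, and the triangle inequality gives the claim.

*Case 2: $h\le\{15(r+1)\Lambda\}^{-1}$.* Here $5h(r+2)\le1/4$. The disk $|\zeta|\le5$ thus lies in the domain of $g$, and $(1+xh)^{-r-2}\le2$ on $[-5,5]$. On that interval $\phi''\le2a(r+1)h$, whence

$$\phi(x)+ax\le25a(r+1)h\le\beta:=2a/\Lambda.$$

It follows that $G(\zeta)=e^{a\zeta-\beta}g(\zeta)$ has modulus at most one on $|\zeta|\le5$. The Schwarz–Pick lemma gives

$$|G(1)-G(0)|\le\tfrac14(1-|G(0)|^2)\le\tfrac12(1-|G(0)|).$$

Write $\gamma=|g(0)|$, $\eta=1-e^{-a}$, and $g(1)=(1-\eta)g(0)+E$. Since $2/\Lambda\le1$, convexity gives $e^\beta-1\le(2/\Lambda)(e^a-1)$. Hence

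$$|E|\le\frac{e^{-a}(e^\beta-\gamma)}2\le\frac{(1-\eta)(1-\gamma)}2+\frac\eta\Lambda\le\frac{1-\gamma}2+\frac{\gamma\eta}\Lambda .$$

Moreover,

$$|1-\eta p|\le1-\eta+\eta|1-p|\le\omega(p)-\eta|p|/\Lambda.$$

Since $(1-p)g(0)+pg(1)=(1-\eta p)g(0)+pE$, its modulus is at most

$$\gamma\,\omega(p)+(1-\gamma)|p|/2\le\omega(p).$$

This proves the claim in Case 2. ∎

### Proof of Theorem 1

Let $\xi_i$ indicate that $i\in S$. Write $E_p$ for summation against the product weights $p^{|S|}(1-p)^{n-|S|}$. Take $Q$ from Lemma 1 and set $u_i=Q^{-1/2}v_i$, so that $\|u_i\|\le1$. For $t\in[0,1]$, define

$$G_{ij}(t)=v_i^T\Big(I+t\sum_k\xi_kv_kv_k^T\Big)^{-1}v_j=u_i^T\Big(Q^{-1}+t\sum_k\xi_ku_ku_k^T\Big)^{-1}u_j .$$

If $B\in\mathcal B$ has real part $W$, then $\operatorname{Re}(x^*Bx)=x^*Wx$ for complex vectors $x$. Therefore

$$\|B^{-1}\|\le\|W^{-1}\|\le\exp(\|W^{-1}\|^r)\le\Phi(W),$$

and $V(B)=u_i^TB^{-1}u_j$ satisfies the hypothesis of Lemma 2.

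That lemma says that $\{(1-p)V(B)+pV(B+uu^T)\}/\omega(p)$ satisfies the hypothesis again. Apply it successively with $u=\sqrt t\,u_k$ for each $k\notin\{i,j\}$. Then evaluate at

$$B=Q^{-1}+t\sum_{k\in\{i,j\}}u_ku_k^T,$$

where $\Phi(B)\le\exp(\lambda\operatorname{tr}Q^r)$. Each of the one or two remaining indices contributes a factor $|p|\le2\omega(p)$. Thus

$$|E_p\{\xi_i\xi_jG_{ij}(t)\}|\le4\exp(\lambda\operatorname{tr}Q^r)\,\omega(p)^n. \tag{A.2}$$

Differentiation of the log-determinant and the Woodbury identity give

$$\log\det(I+K_S)=\sum_i\int_0^1\xi_iG_{ii}(t)\,dt,$$

$$z_S^T(I+K_S)^{-1}z_S=\sum_i\xi_iz_i^2-\sum_{i,j}z_iz_j\,\xi_i\xi_jG_{ij}(1).$$

Insert these in (4). The theorem follows from (A.2), $E_p\xi_i=p$, and $(\sum_i|z_i|)^2\le n\|z\|^2$. ∎

### Proof of Lemma 3

All constants in this proof are absolute. We may assume $f\not\equiv0$.

For $\varphi=x+it$ with $|x|<\pi$, let $p(\varphi)=2/(1+\cos\varphi)$. Then $p(0)=1$ and

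$$|1/p|=\tfrac12(\cosh t+\cos x),\qquad|1/p-1|=\tfrac12(\cosh t-\cos x).$$

Hence $(1-|1-p|)/|p|=\cos x$. It follows that

$$|f(p(\varphi))|\le1\quad\text{on the strip }|x|\le x_0:=\arccos(1/\Lambda). \tag{A.3}$$

Put $b=\pi/(2x_0)=1+O(1/\Lambda)$. For $0\le t\le\log(8n)$,

$$\cosh(bt)\le e^{(b-1)t}\cosh t\le(1+C/\log n)\cosh t. \tag{A.4}$$

*Part (i), near the origin.* Since $|f(1)|\le1$, we may assume that $A$ exceeds a large absolute constant. Let $\zeta=np/(2m)$. From (7),

$$\log\omega(p)\le(-\operatorname{Re}p)_++|p|^2/2+|p|/\Lambda .$$

As $A^6\le n/m$ and $A^4\le\Lambda$, this gives

$$m^{-1}\log|f(p)|+\operatorname{Re}\zeta\le|\operatorname{Re}\zeta|+4A^{-2}\qquad(|\zeta|\le A^2). \tag{A.5}$$

On the plane slit along $\{it:|t|\ge1\}$, use the principal square root to define

$$J(\zeta)=\operatorname{Re}\sqrt{1+\zeta^2}+\log\left|\frac{\zeta}{1+\sqrt{1+\zeta^2}}\right|.$$

This function is even and extends continuously to the slits with value zero. The difference $J-\log|\zeta|$ is harmonic on the slit plane. For $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge2$, expansion in $1/\zeta$ gives

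$$J(\zeta)=\operatorname{Re}\zeta-\tfrac12\operatorname{Re}(1/\zeta)+O(|\zeta|^{-3}). \tag{A.6}$$

Because $f$ has a zero of order at least $m$ at the origin, the function

$$m^{-1}\log|f(2m\zeta/n)|+\operatorname{Re}\zeta-J(\zeta)$$

is subharmonic on the slit disk $|\zeta|<A^2$. By (A.5) and (A.6), it is at most $CA^{-2}$ on the circle and on the slits. The maximum principle gives the same bound inside. Using (A.6) again,

$$\log|f(p)|\le-\frac{m^2}{n}\operatorname{Re}\frac1p+\frac{Cm}{A^2}\qquad(\operatorname{Re}\zeta\ge0,\ A/2\le|\zeta|\le A). \tag{A.7}$$

*Part (i), propagation to $p=1$.* Consider the rectangle $|x|\le x_0$, $|t|\le t_0$, where $\cosh t_0=n/(Am)$. On its horizontal sides, $A/2\le|\zeta|\le A$ and

$$\operatorname{Re}(1/p)=\tfrac12(1+\cos x\cosh t_0)\ge\frac{n}{2Am}\cos(bx)\ge0.$$

By (A.3) and (A.7), the subharmonic function

$$\log|f(p(\varphi))|+\frac m{2A}\,\frac{\cos(bx)\cosh(bt)}{\cosh(bt_0)}$$

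is at most $0$ on the vertical sides and at most $Cm/A^2$ on the horizontal sides. By separation of variables, the harmonic measure of the horizontal sides at the center is

$$\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{(2k+1)\cosh\{(2k+1)bt_0\}}\le\frac2{\cosh(bt_0)} .$$

Consequently

$$\log|f(1)|\le-\frac{m(1-C/A)}{2A\cosh(bt_0)}.$$

Now (A.4) and $A^2\le\log n$ prove (i).

*Part (ii).* If $0\le p\le m/(2n)$ and $N\sim\operatorname{Bin}(n,p)$, then

$$\Pr(N>m)\le2^{-m}E2^N\le2^{-m}e^{m/2}\le e^{-m/6}.$$

Hence $|f(p)|\le e^{-\kappa}+e^{-m/6}\le2e^{-\kappa/6}$ on this interval.

The map $\chi=\cos(b\varphi)$ takes the strip $|x|<x_0$ onto the right half-plane, identifying $\varphi$ with $-\varphi$. Since $f(p(\varphi))$ is even, it is a holomorphic function of $\chi$, bounded by one. Define $t_1>0$ by $\cosh t_1=4n/m$, and let $\chi_1=\cosh(bt_1)$. By (A.4), $\chi_1\le Cn/m$.

On $[\chi_1,\infty)$ we have $0<p\le m/(2n)$, so the function is bounded there by $2e^{-\kappa/6}$. The harmonic measure of this ray in the slit half-plane, at $\chi=1$, is

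$$(2/\pi)\arcsin(1/\chi_1)\ge cm/n.$$

The two-constants theorem gives (ii). ∎

### Proof of Theorem 2

By (4), $\max_j|M_j|\le CnR$. Together with Theorem 1 for $\Lambda=(\log n)^2$, this gives

$$\|F\|_*\le R\exp\{C(\log n)^{2r+4}\}. \tag{A.8}$$

(i) Let $\epsilon$ be the bound in Lemma 3(i). On the subspace $f_0=\dots=f_m=0$, the functional $f\mapsto f(1)$ has norm at most $\epsilon$. By the Hahn–Banach theorem, it extends to a functional $\mathcal E$ of norm at most $\epsilon$ on all real polynomials of degree at most $n$. The difference $f(1)-\mathcal E(f)$ vanishes on the subspace, so

$$f(1)=\mathcal E(f)+\sum_{j=0}^mw_jf_j \tag{A.9}$$

for some real $w_j$. The construction involves only $n$ and $m$. Take $f=F$, and use $M_0=0$ and (A.8).

(ii) Embed $f$ as $(f,(f_0,\dots,f_m))$ in the product space with norm $\max\{\|f\|_*,e^\kappa\|\cdot\|_\infty\}$. By Lemma 3(ii) and $|f(1)|\le\|f\|_*$, evaluation at $1$ has norm at most $\epsilon=\min\{1,2e^{-c_0\kappa m/n}\}$ on the image. Extending it to the product space gives (A.9) with

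$$\|\mathcal E\|+e^{-\kappa}\sum_{j=0}^m|w_j|\le\epsilon.$$

Thus $\|w\|_1\le e^\kappa$, and (A.8) again gives the error bound. ∎

### Proof of Theorem 3

*Reduction to one variable.* Let $\rho_0=\rho(s,s')$ be as in (10). Put $\gamma_k=\sigma_k^2/\tau^2$ and $D=\log(\gamma_1/\gamma_2)$. If $N$ observations are taken at $s$ and $n-N$ at $s'$, then under model $k$,

$$\begin{aligned}\det(I+K)&=1+\gamma_kn+\gamma_k^2(1-\rho_0^2)N(n-N)\\&=\gamma_k^2(1-\rho_0^2)(N+a_k)(n-N+a_k).\end{aligned}$$

Here $a_k>0$ solves $a_k(n+a_k)=(1+\gamma_kn)/\{\gamma_k^2(1-\rho_0^2)\}$. As $n\to\infty$, $a_k\to1/\{\gamma_k(1-\rho_0^2)\}$. So for large $n$, the numbers $a_1$, $a_2$, and $a_2-a_1$ lie between positive constants. At $z=0$, the ratio $\Gamma_n$ equals

$$g(N)=-D+\frac12\int_{a_1}^{a_2}\Big(\frac1{N+t}+\frac1{n-N+t}\Big)dt. \tag{A.10}$$

Every $K_S$ has rank at most two, so the log-likelihood ratio of every subsample lies in $[-D,0]$. At $N=0$ the rank is one, so $g(0)\ge-D/2$.

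Now choose $2n$ distinct points, $n$ near $s$ and $n$ near $s'$. For $x\in\{0,1\}^n$, place site $i$ at the $i$th point near $s$ if $x_i=1$, and at the $i$th point near $s'$ otherwise. Then $T$ is a multilinear polynomial of degree at most $m$ in $x$.

A monomial of degree $k$ has average $\binom Nk/\binom nk$ over $\{\sum_ix_i=N\}$. The average of $T$ over this set is therefore a polynomial of degree at most $m$ in $N$. Letting the points approach $s$ and $s'$, and using only the continuity of $\Gamma_n$, we obtain

$$e(T)\ge e_m:=\min_{\deg P\le m}\ \max_{N=0,\dots,n}|g(N)-P(N)|. \tag{A.11}$$

*Part (i).* Let $j$ be the even member of $\{m+1,m+2\}$, and let $\Delta$ denote the forward difference. The polynomial

$$U(N)=\binom{N+j}j\binom{n-N}j$$

has degree $2j$ and vanishes at $-j,\dots,-1$ and at $n-j+1,\dots,n$. Summation by parts therefore gives, for every function $f$ on $\{0,\dots,n\}$,

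$$\Psi(f):=\sum_{N=0}^{n-j}U(N)\,\Delta^jf(N)=\sum_{N=0}^nH(N)f(N),$$

where $H(N)=(\Delta^jU)(N-j)$ is the discrete Chebyshev polynomial. Since $\Delta^jH=\binom{2j}j$, the Vandermonde identity yields

$$\sum_{N=0}^nH(N)^2=\Psi(H)=\binom{2j}j\binom{n+j+1}{2j+1}.$$

As $j$ is even, both terms of the integrand in (A.10) have positive $j$th differences on $0\le N\le n-j$. At $N=0$, the difference of the first term is

$$\frac{j!}{t(t+1)\cdots(t+j)}\ge t^{-1}e^{-t(1+\log j)}.$$

Keeping only this contribution gives $\Psi(g)\ge n^{-C}\binom nj$.

The functional $\Psi$ annihilates polynomials of degree at most $m$. By the Cauchy–Schwarz inequality,

$$e_m^2\ge\frac{\Psi(g)^2}{(n+1)\sum_NH(N)^2}\ge n^{-C}\prod_{i=1}^j\frac{n-i+1}{n+i}\ge n^{-C}\exp\Big(-\frac{j^2}{n-j}\Big).$$

The last step uses $\log\{(n+i)/(n-i+1)\}\le(2i-1)/(n-j)$. Since $j\le m+2$ and $m\le n/2$, the stated bound follows.

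For the other two assertions, note that $M_n(\sigma_1^2)$ at $z=0$ and $EM_n(\sigma_1^2)$ both equal

$$-\tfrac12\log(N+a_1)-\tfrac12\log(n-N+a_1)$$

up to terms free of $N$. The $j$th difference of this function is that of (A.10) with the upper limit $a_2$ replaced by $\infty$. It is therefore at least $\Delta^jg$. Moreover, $E\psi_S$ depends only on the sites in $S$, so $ET$ is again a polynomial of degree at most $m$ in $x$. The same argument applies.

*Part (ii).* For a function $f$ on $\{0,\dots,n\}$, write $\bar f(q)=Ef(N)$ with $N\sim\operatorname{Bin}(n,q)$. The bound $E(N+1)^{-1}\le1/(nq)$, its analog for $n-N$, and (A.10) give

$$\bar g(q)\le-D+\frac{C}{nq(1-q)}.$$

Fix $B$ so that $\bar g(B/n)\le-7D/8$ for large $n$.

Suppose that a polynomial $P$ of degree at most $m$ is within $D/8$ of $g$. Then $\bar P$ is a polynomial of degree at most $m$, with $|\bar P|\le2D$ on $[0,1]$ and $\bar P(0)-\bar P(B/n)\ge D/8$. Hence

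$$\max_{[0,1]}|\bar P'|\ge Dn/(8B). \tag{A.12}$$

Markov's polynomial inequality states that $\max_{[0,1]}|\bar P'|\le2m^2\max_{[0,1]}|\bar P|$. Thus $m^2\ge n/(32B)$. With (A.11), this proves (ii).

*Part (iii).* Suppose that $e(T)\le D/8$. At $z=0$ this $T$ is continuous in the sites, so we may place them exactly at $s$ and $s'$. Then $T=P(N)$, where $P$ is within $D/8$ of $g$. So $|\bar P|\le2D$ on $[0,1]$, and (A.12) holds.

Let $g_j(k)\in[-D,0]$ be the log-likelihood ratio of $k$ observations at $s$ and $j-k$ at $s'$. Taking the $x_i$ to be independent Bernoulli variables shows that

$$\bar P(q)=\sum_{j=1}^mw_j\sum_{k=0}^j\binom jkq^k(1-q)^{j-k}g_j(k).$$

Put $\kappa=\log(3+\|w\|_1)>1$. On the complex ellipse $|q|+|1-q|=\cosh\eta$, this formula gives

$$|\bar P(q)|\le De^{\kappa+m\eta^2/2}.$$

By the three-circles theorem, applied after the substitution $q=\frac12+\frac14(v+v^{-1})$, the logarithm of the maximum on this ellipse is convex in $\eta\ge0$. Interpolating between $\eta=0$ and $\eta=(\kappa/m)^{1/2}$ gives $|\bar P|\le2De^{3/2}$ on and inside the ellipse with $\eta=(\kappa m)^{-1/2}$.

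That ellipse contains a disk of radius $(\cosh\eta-1)/2\ge1/(4\kappa m)$ about each point of $[0,1]$. Cauchy's estimate gives $\max_{[0,1]}|\bar P'|\le8e^{3/2}D\kappa m$. Comparison with (A.12) yields $\kappa m\ge cn$.

Finally, at $N=0$ and for every $j\ge1$,

$$\Gamma_j=-\frac12\log\frac{1+\gamma_1j}{1+\gamma_2j}\le-\frac12\log\frac{1+\gamma_1}{1+\gamma_2}<0.$$

If the weights are nonnegative, $|P(0)|\le2D$ forces $\|w\|_1\le C$. Hence $m\ge cn$. ∎
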